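# The Point Spread Function Governs the Transfer of Unrolled MRI Reconstruction Networks to Unseen Sampling Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

**(1) Purpose:** Learned MRI reconstruction is trained on a few sampling masks and then used on others. We determine how much the error of a convolutional unrolled network can change between two masks.

**(2) Methods:** The images are stationary random fields generated from white noise. The masks are arbitrary deterministic sets containing the zero frequency. We show that the derivative of the risk with respect to the mask is built from absolutely convergent Fourier series, and we then exchange frequencies at random.

**(3) Results:** Let $d$ be the sup-norm distance between the point spread functions of two masks, plus the same distance for their conjugate-symmetric parts. For smooth networks and image models, the risks differ by at most $Cd$, with $C$ independent of the image size and of the masks. For every pair of masks, some model has a gap of at least $d/3$. Lipschitz nonlinearities give a Hölder bound. Radial and random Cartesian masks are each asymptotically equivalent to independent sampling with matching densities.

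**(4) Conclusion:** In this model, the discrepancy between two reconstruction tasks is, up to constants, an explicit distance computed by the FFT. The bound needs no convexity and holds however the network was trained.

**Keywords:** MRI reconstruction; Meta-learning; Domain generalization; Universality.

## 1. Introduction

Bian, Chen, Ye and Zhang [1] learn one convolutional regularizer from several sampling masks, with one scalar weight per mask. Their unrolled network performs well on unseen masks after only the weight is retrained. Their theory concerns convergence to stationary points, and their evidence for generalization is experimental. This paper addresses the remaining question: what does performance on one mask imply about performance on another?

Let $\Gamma=\mathbb Z_N^2$, $n=N^2$ and $\chi_k(j)=e^{2\pi i k\cdot j/N}$. A *mask* is a set $S\subset\Gamma$ with $0\in S$. The data are
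$$y=P_S\mathcal F(x^\star+\nu),$$
where $x^\star\in\mathbb C^\Gamma$ is the image, $\mathcal F$ is the unitary DFT, $P_S$ restricts to $S$, and $\nu$ is white Gaussian noise, possibly zero. For a function $m$ on $\Gamma$, put
$$\psi_m(j)=\frac1n\sum_k m(k)\chi_k(j),\qquad \Pi_m x=\psi_m*x .$$
We identify sets with their indicators. Then $\psi_S$ is the point spread function (PSF), and $x_0=\Pi_S(x^\star+\nu)$ is the zero-filled image. The risk of a reconstruction $\hat x$ is
$$\mathcal E(S)=n^{-1}\,\mathbb E\|\hat x-x^\star\|^2 .$$

Ordinary perturbation bounds say little here. We have $\|\Pi_S-\Pi_{S'}\|=1$ whenever $S\ne S'$, and masks used in practice differ on a constant fraction of k-space. The relevant distance is much weaker. With $S^\circ=S\cap(-S)$, define
$$d(S,S')=\|\psi_S-\psi_{S'}\|_\infty+\|\psi_{S^\circ}-\psi_{S'^\circ}\|_\infty. \tag{1}$$

The contributions are the following.

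1. **A transfer theorem.** The risk of every smooth convolutional unrolled network is Lipschitz in $d$, uniformly over all image sizes and all masks (Theorem 1).
2. **A matching lower bound.** The distance $d$ is optimal up to a constant for every pair of masks (Theorem 2).
3. **Guarantees for meta-learning.** Transfer holds for the network of [1], including its safeguard when the safeguard tests have a margin (Corollaries 1 and 2).
4. **A density law.** For masks with vanishing sidelobes, the risk converges to a function of two sampling densities. This covers deterministic radial masks (Theorem 3 and Proposition 1).

Section 2 reviews earlier work, and Section 3 states the transfer results. Section 4 compares sampling patterns and describes the limits of the theory. Section 5 concludes. The main proofs are in the appendices.

## 2. Related work

### 2.1. Unrolled networks and changes of sampling pattern

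Unrolled networks alternate data consistency steps with learned convolutional maps [2]. The network of [1] builds on the learnable descent algorithm [3], and [4] develops this line further for transfer across domains. The dependence of learned reconstruction on the sampling pattern has been studied experimentally [5,6].

In domain adaptation, the largest change of risk over a model class is called the discrepancy [7]. Theorems 1 and 2 identify this quantity for masks.

Lustig, Donoho and Pauly [8] proposed the largest PSF sidelobe as a measure of the incoherence of one mask. The distance (1) is a version of that idea for two masks, neither of which has to be incoherent.

### 2.2. Universality for structured measurements

Different measurement ensembles are often observed to give the same error [9]. Millard et al. [10] found an empirical state evolution for variable-density Fourier sampling.

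The closest theorems are those of Dudeja, Sen and Lu [11], Wang, Zhong and Fan [12], and Gorini, Jones, Kunisky and Pesenti [13]. They are asymptotic and concern entrywise nonlinearities. The results of [11,12] use random signs or permutations. Those of [13] treat polynomial iterations on deterministic delocalized matrices.

For $\Pi_S$, the delocalization conditions in [11,13] require off-diagonal entries of size $n^{-1/2+o(1)}$. This excludes the standard MRI patterns. Variable density produces off-diagonal entries of constant size. A Cartesian mask with a fixed sampling ratio in $(0,1)$ has entries of order at least $n^{-1/4}$, by Parseval's identity.

Theorem 1 needs no delocalization and no randomness in the mask. It is nonasymptotic, and it allows dependent pixels and convolutional nonlinearities. Unlike [11–13], it is specific to Fourier measurements.

The proof uses the graph-sum bound of Bai and Silverstein in the form given by Mingo and Speicher [14], the Gaussian covariance identity [15], and Lindeberg's exchange method [16]. Bridgeless diagrams are also central in [13]. The form of the conclusion resembles the counting lemma for graph limits [17]. The new step is the description of the mask derivative in Lemmas A4 and A5.

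## 3. Transfer between sampling masks

### 3.1. Convolutional unrolled networks

We describe the image, the noise and the network in one notation. A *scheme* of size $\ell$ and bound $L\ge1$ is a list of real random fields $u_1,\dots,u_\ell\in\mathbb R^\Gamma$. Each field has one of three forms.

- **(a1)** $u_t$ is a new standard Gaussian white noise.
- **(a2)** $u_t=Ku_s$ with $s<t$. Here $K$ is a cyclic shift of any offset, or the convolution $A$ with $\operatorname{Re}\psi_S$, or the convolution $B$ with $\operatorname{Im}\psi_S$.
- **(a3)** $u_t(j)=f_t(u_1(j),\dots,u_{t-1}(j))$, where $f_t$ is $L$-Lipschitz and $|f_t(0)|\le L$.

The scheme is *smooth* if every $f_t$ is $C^\infty$ and each of its derivatives of positive order is bounded.

A complex image is a pair of fields, and $\Pi_S=A+iB$. Shifts followed by (a3) express any Lipschitz CNN with periodic padding, however many hidden channels it has. So $x^\star$ may be generated from white noise by such a CNN, and $\hat x$ may be computed by alternating such CNNs with data consistency steps. The risk is then a sum of two quantities of the form
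$$Q(S)=n^{-1}\,\mathbb E\langle u,\tilde u\rangle,\qquad u,\tilde u\text{ fields of the scheme}. \tag{2}$$

**Theorem 1.** *There are $q=q(\ell)\in\mathbb N$, $\gamma=\gamma(\ell)\in(0,1]$ and $C=C(\ell,L)$ such that the following hold for every $N$, every scheme of size $\ell$ and bound $L$, and all masks $S,S'$.*

1. *If the scheme is smooth and $\Lambda\ge1$ bounds the partial derivatives of the $f_t$ of orders $1,\dots,q$, then*
$$|Q(S)-Q(S')|\le C\Lambda^q\,d(S,S').$$
2. *Without smoothness, $|Q(S)-Q(S')|\le C\,d(S,S')^\gamma$.*

The proof is in Appendix A. The next result shows that zero-filling on Gaussian images already separates two masks as well as any smooth network of bounded size, up to the constant.

**Theorem 2.** *For all masks $S,S'$ there is a scheme with linear $f_t$, and with size and bound at most an absolute constant, such that $|\mathcal E(S)-\mathcal E(S')|\ge d(S,S')/3$.*

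*Proof.* Take $\nu=0$, and let $(T_jx)(i)=x(i+j)$. Let $\Delta$ be the largest risk gap among the models below.

First let $x^\star=\zeta\pm cT_j\zeta$ and $\hat x=x_0$, where $\zeta$ is unit complex white noise and $|c|=1$. The power spectrum is $2\pm2\operatorname{Re}(c\chi_k(j))$. The risks for the two signs therefore differ by $4\operatorname{Re}[c(\delta_{j0}-\psi_S(j))]$. Choosing $c$ and $j$ gives $\|\psi_S-\psi_{S'}\|_\infty\le\Delta/2$.

Next let $x^\star=w\pm T_jw$ with $w$ real white noise, and let $\hat x=\operatorname{Re}x_0$. The squared error multiplier is
$$\Big(1-\tfrac12(1_S+1_{-S})\Big)^2=1-\tfrac34(1_S+1_{-S})+\tfrac12 1_{S^\circ}.$$
The risks for the two signs differ by $4\delta_{j0}-6\operatorname{Re}\psi_S(j)+2\psi_{S^\circ}(j)$. Hence $\|\psi_{S^\circ}-\psi_{S'^\circ}\|_\infty\le\Delta+3\Delta/2$, and $d\le3\Delta$. ∎

### 3.2. The LOA-induced reconstruction network

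The learnable optimization algorithm (LOA) of [1] works with
$$\phi_\varepsilon(x)=\tfrac12\|\Pi_Sx-x_0\|^2+\kappa\, r_\varepsilon(x),\qquad r_\varepsilon(x)=\sum_j\Big(\sqrt{\|g_j(x;\theta)\|^2+\varepsilon^2}-\varepsilon\Big).$$
Here $\kappa\in[0,1]$ is the task weight, and $g$ is a CNN whose activation has a bounded Lipschitz derivative. We use periodic padding. A phase computes
$$z=x_t-\alpha_t(\Pi_Sx_t-x_0),\qquad x'=z-\tau_t\kappa\nabla r_\varepsilon(z),$$
and accepts $x'$ if
$$\|\nabla\phi_\varepsilon(x_t)\|^2\le a^2\|x'-x_t\|^2,\qquad \phi_\varepsilon(x')-\phi_\varepsilon(x_t)\le-\|x'-x_t\|^2/a .$$
Otherwise it takes a gradient step, backtracking until the second inequality holds. It then reduces $\varepsilon$ by a fixed factor if the new gradient norm is below a fixed multiple of $\varepsilon$.

Fix the number of phases, the constants of the algorithm, a bounded set of parameters $\theta$, and an image model given by a scheme. A *schedule* is a record of the outcomes of all tests.

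Each summand of $r_\varepsilon$ is a function of one patch with a bounded Lipschitz gradient. So $\nabla\phi_\varepsilon$ has a Lipschitz constant independent of $N$ and $S$. Every line search thus has bounded length, and the number of schedules is bounded.

With the schedule frozen, the network is a scheme, and Theorem 1(2) applies uniformly in $(\theta,\kappa)$. After division by $n$, each test asks for the sign of a statistic $Z$. This statistic is a constant plus a bounded linear combination of terms $n^{-1}\langle u,\tilde u\rangle$.

The *mean schedule* of $S$ decides each test in turn by the sign of $\mathbb EZ$. Its *margin* is $\eta=\min(1,\min|\mathbb EZ|)$, where the inner minimum runs over its tests.

**Corollary 1.** *If $\eta>0$, then the LOA with all its tests active satisfies, for every mask $S'$,*
$$|\mathcal E(S)-\mathcal E(S')|\le C\eta^{-1}\big(d(S,S')^\gamma+n^{-1/2}\big).$$

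*Proof.* Freeze the mean schedule of $S$. By Theorem 1, passing to $S'$ changes every $\mathbb EZ$ by at most $C_1d^\gamma$. If $C_1d^\gamma>\eta/2$, the claim holds because the risks are bounded.

Otherwise each $\mathbb EZ$ keeps its sign and has modulus at least $\eta/2$. Lemma A1 gives $\operatorname{Var}Z\le C/n$. On either mask, the actual run therefore leaves the frozen schedule with probability at most $C/(n\eta^2)$.

Under every schedule, $n^{-1}\|\hat x-x^\star\|^2$ has a bounded second moment. By Cauchy–Schwarz, the actual and frozen risks differ by at most $C/(\eta\sqrt n)$. Theorem 1 compares the two frozen risks. ∎

### 3.3. Meta-training and unseen tasks

Freeze a schedule and define the excess risk
$$\mathcal X(S;\theta,\kappa)=\mathcal E(S;\theta,\kappa)-\inf_{\theta',\kappa'}\mathcal E(S;\theta',\kappa').$$

**Corollary 2.** *Let any training procedure return $\hat\theta$ and weights $\hat\kappa_i$ for masks $S_i$. For every mask $S$ and every $i$,*
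$$\mathcal X(S;\hat\theta,\hat\kappa_i)\le\mathcal X(S_i;\hat\theta,\hat\kappa_i)+C\,d(S,S_i)^\gamma .$$
*For $0<\delta\le1/2$, some family of $(n/\delta)^{O(\delta^{-2})}$ masks comes within distance $\delta$ of all $2^{n-1}$ masks.*

*Proof.* The inequality holds because Theorem 1 is uniform in $(\theta,\kappa)$.

Since $\|\psi_S\|_2\le1$, at most $64/\delta^2$ entries of $\psi_S$ exceed $\delta/8$ in modulus. Record their positions, and their values to accuracy $\delta/8$. Do the same for $\psi_{S^\circ}$. Masks with equal records are within distance $\delta$, so it suffices to keep one mask per record. ∎

An unseen task can therefore reuse the weight of its nearest training mask in the distance $d$.

## 4. Comparisons across trajectories and sampling patterns

### 4.1. The density law

Identify the frequency $k$ with $k/N$ in the torus $\Omega=[-\frac12,\frac12)^2$. Let $p,p^\circ:\Omega\to[0,1]$ be Riemann integrable. A sequence of masks is *incoherent with profile $(p,p^\circ)$* if
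$$\|\psi_{S_N}-\psi_{p(\cdot/N)}\|_\infty+\|\psi_{S_N^\circ}-\psi_{p^\circ(\cdot/N)}\|_\infty\to0. \tag{3}$$

In the limit, the image model can be much more general. Let $x^\star$ be an $N\times N$ crop of a field
$$X(j)=F\big((w(j+i))_{i\in\mathbb Z^2}\big),$$
where $w$ is white noise, $F$ is any measurable function, and $\mathbb E|X(0)|^2<\infty$. This class contains all square-integrable i.i.d. images and all stationary Gaussian fields with a spectral density. It allows discontinuities and dependence of unbounded range.

**Theorem 3.** *Fix such an image model and a noise variance. Let $\hat x$ be one of the following:*

1. *the output of a fixed finite sequence of steps (a2) and (a3) applied to $x_0$;*
2. *the exact minimizer of $\frac12\|\Pi_Sx-x_0\|^2+\frac\mu2\|x\|^2+\sum_j\varrho(x|_{j+W})$, where $\mu>0$, the window $W$ is finite, and $\varrho$ is convex and Lipschitz.*

*Along every incoherent sequence, $\mathcal E(S_N)$ converges. The limit depends on the masks only through $(p,p^\circ)$.*

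The proof is in Appendix B. No rate of convergence in (3) is needed.

### 4.2. Radial and Cartesian masks

The radial mask with $M$ spokes consists of the $k\in\mathbb Z^2$ with $|k|<N/2$ that lie within distance $1/2$ of one of $M$ equiangular lines through the origin.

**Proposition 1.** *The following sequences are incoherent, almost surely in the random cases. The zero frequency is always added.*

1. *Frequencies drawn independently with probabilities $p(k/N)$ have profile $(p(\xi),\,p(\xi)p(-\xi))$.*
2. *If $p$ depends only on $\xi_1$, Cartesian lines drawn independently with probabilities $p(k_1/N)$ have that same profile.*
3. *If $p$ is even and opposite points or lines are drawn together, the profile is $(p,p)$.*
4. *Radial masks of any orientation with $M/N\to\beta>0$ have profile $(p_\beta,p_\beta)$, where*
$$p_\beta(\xi)=\min\{1,\beta/(\pi|\xi|)\}\,1_{|\xi|<1/2}.$$

*The left side of (3) is $O(\sqrt{\log N}/N)$ for random points and $O(\sqrt{\log N/N})$ for random lines.*

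The proof is also in Appendix B. For a smooth scheme, Cartesian and pointwise sampling with the same density thus have risks within $O(\sqrt{\log N/N})$ of each other.

Since $\|p_\beta-p_{\beta'}\|_{L^1}\le|\beta-\beta'|$, two radial masks satisfy $d\le2|\beta-\beta'|+o(1)$, however few points they share. This gives a guarantee for the transfer between neighboring radial sampling ratios that is tested in [1].

### 4.3. Future work and open challenges

Two examples show that some restriction on the image and on the solver is necessary. Let $N$ be even, $S=\Gamma$ and $S'=\Gamma\setminus\{(N/2,N/2)\}$, so that $d=2/n$. Take $\nu=0$.

- **Arbitrary fixed images.** For the checkerboard $x^\star(j)=(-1)^{j_1+j_2}$, zero-filling has risk $0$ on $S$ and risk $1$ on $S'$.
- **Global minimizers of nonconvex models.** Let $x^\star=0$ and minimize $\frac12\|\Pi_Sx\|^2+\frac14\sum_j\big||x(j)|-1\big|$. On $S$, comparison with $x=0$ gives risk at most $1/2$. On $S'$, the minimum is zero and every minimizer has modulus one, so the risk is $1$.

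Nonstationary anatomy, coil sensitivities and networks with pooling are not covered. The constants also deteriorate quickly with $\ell$. The theorems give the exact dependence on the masks in the smooth case, but not a numerical certificate at clinical image sizes.

## 5. Conclusions

For stationary images, the risk of a smooth convolutional unrolled network is Lipschitz in the PSF distance (1), and this distance is optimal for every pair of masks. Performance on a training mask therefore certifies performance on all nearby masks, including masks that sample very different frequencies. For the standard incoherent patterns, only the densities of sampled frequencies and of sampled conjugate pairs matter in the limit.

## Appendix A. Transfer Analysis

The arguments in this appendix hold on any finite abelian group with $n$ elements.

A *soft mask* is a function $m:\Gamma\to[0,1]$ with $m(0)=1$. Schemes are defined for soft masks by using $\psi_m$. Two soft masks are *adjacent* if they differ only on one set $\{k,-k\}$ with $k\ne0$.

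The *symbol* of a kernel $h$ is $\hat h(k)=\sum_jh(j)\overline{\chi_k(j)}$. In particular,
$$\hat A(k)=\frac{m(k)+m(-k)}2,\qquad \hat B(k)=\frac{m(k)-m(-k)}{2i}, \tag{A1}$$
so $\|A\|,\|B\|\le1$. We write $w$ for the vector of all the white noises in the scheme.

**Lemma A1.** *The fields of a scheme are jointly stationary. With $C=C(\ell,L)$, any fields $u,\tilde u$ satisfy*
$$\mathbb E\|u\|^4\le Cn^2,\qquad \operatorname{Var}\big(n^{-1}\langle u,\tilde u\rangle\big)\le C/n .$$
*If $m,m'$ are adjacent, the fields computed from the same noise satisfy $\mathbb E\|u^m-u^{m'}\|^2\le C$.*

*Proof.* Every step commutes with shifts, which gives stationarity. By induction, $u$ is a $C$-Lipschitz function of $w$, and $\|u\|\le C(\sqrt n+\|w\|)$. This gives the moment bound.

The gradient of $n^{-1}\langle u,\tilde u\rangle$ has norm at most $C(\|u\|+\|\tilde u\|)/n$. The Gaussian Poincaré inequality gives the variance bound.

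For $k\ne0$, stationarity gives $\mathbb E(\mathcal Fu)(k)=0$. Poincaré's inequality then gives $\mathbb E|(\mathcal Fu)(k)|^2\le C$. Let $K,K'$ be the two versions of a matrix in (a2). Their symbols differ only at $\pm k$, so $\mathbb E\|(K-K')u^m\|^2\le C$. The last claim follows by induction from
$$Ku^m-K'u^{m'}=(K-K')u^m+K'(u^m-u^{m'})$$
and the Lipschitz property in (a3). ∎

A *bridge* of a connected multigraph is an edge whose removal disconnects it. The next lemma is the rooted form of the bound in [14], and the proof follows their method.

**Lemma A2.** *Consider a finite connected multigraph without bridges, with root $o$. Put an $n\times n$ matrix $M_e$ on each oriented edge $e=(e',e'')$, and a vector $c_v$ on each vertex $v\ne o$. For every index $i$,*
$$\Big|\sum_{\iota:\ \iota(o)=i}\ \prod_eM_e(\iota(e'),\iota(e''))\prod_{v\ne o}c_v(\iota(v))\Big|\le\prod_e\|M_e\|\prod_{v\ne o}\|c_v\|_\infty ,$$
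*where $\iota$ runs over the labelings of the vertices by indices.*

*Proof.* Split each vertex $v$ into $v^-$ and $v^+$, joined by an edge carrying $\operatorname{diag}(c_v)$. Use the identity matrix at the root. An edge at $v$ may be attached to either copy without changing the sum.

A connected bridgeless graph can be built from $o$ by adding ears. An ear is a path or cycle whose ends are already present and whose inner vertices are new. We maintain a linear order on the copies, starting from $o^-<o^+$.

Name the ends $v,v'$ of the next ear so that $v^-<v'^+$. Attach the ear at these two copies. Insert the copies of its inner vertices directly after $v^-$, in their order along the ear. The ear enters each inner vertex at its minus copy and leaves from its plus copy.

After transposing matrices where needed, all edges point forward. Every vertex other than $o^\pm$ has $s\ge1$ incoming and $s'\ge1$ outgoing edges. Summing over its label applies the operator $\sum_j\mathbf e_j^{\otimes s'}(\mathbf e_j^{\otimes s})^\top$, which has norm one.

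Sweeping through the order writes the sum as a matrix element between two tensor powers of $\mathbf e_i$. The operator in between is a product of these vertex operators and of the edge matrices, each tensored with an identity. The bound follows. ∎

From now until the proof of Theorem 1(2), the scheme is smooth.

A *diagram* $D$ is a finite connected oriented multigraph with two marked vertices $a,b$, which may coincide. Each edge carries a shift, $A$ or $B$. Each vertex carries a finite product of factors, evaluated at its label $j$. There are two kinds of factor:

- a *linear factor* $u_t(j)$;
- a *bounded factor*, which is a partial derivative of positive order of some $f_t$, evaluated at $(u_1(j),\dots,u_{t-1}(j))$.

Let $\operatorname{val}(\iota)$ be the product of all edge entries and vertex factors under the labeling $\iota$. The kernel of $D$ is
$$h_D(j)=\mathbb E\sum_{\iota(a)=j,\ \iota(b)=0}\operatorname{val}(\iota).$$
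By stationarity, prescribing the labels $i,i'$ at the marks gives $h_D(i-i')$.

Constants may now also depend on the shape of a diagram, and polynomially on bounds for finitely many derivatives of the $f_t$. They never depend on the group, the soft mask or the shift offsets.

Call a function $\Phi(m,k)$ *regular* if it has two properties:

- **(R1)** $\Phi(m,\cdot)$ is the symbol of a kernel of $\ell^1$ norm at most $C$;
- **(R2)** $\sup_k|\Phi(m,k)-\Phi(m',k)|\le Cn^{-1/2}$ for adjacent $m,m'$.

Call $\Psi$ *admissible* if it is a sum of boundedly many terms,
$$\Psi(m,k)=\sum_{s,s'\ge0}\Phi_{ss'}(m,k)\,m(k)^s\,m(-k)^{s'}, \tag{A2}$$
with bounded degrees and regular coefficients.

Both classes are closed under sums, products, the reflection $k\mapsto-k$, and averages of families with uniform bounds. For products, use $\|h*h'\|_1\le\|h\|_1\|h'\|_1$ and $\|\hat h\|_\infty\le\|h\|_1$. The symbol of a shift is regular, and the symbols (A1) are admissible.

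**Lemma A3.** *If $D$ has no bridges and no linear factors, then $\hat h_D$ is regular.*

*Proof.* For (R1), root the graph at $b$ with label $0$. Multiply the factor at $a$ by the deterministic vector $\operatorname{sign}h_D$. The expected rooted sum is then $\|h_D\|_1$, and Lemma A2 bounds it by $C$.

For (R2), write
$$\hat h_D(k)=\frac1n\,\mathbb E\sum_\iota\overline{\chi_k(\iota(a))}\,\chi_k(\iota(b))\operatorname{val}(\iota).$$
The characters are vertex factors of modulus one. We pass from $m$ to $m'$ one factor or edge at a time.

If a bounded factor changes by the vector $\delta$, root the graph at its vertex. The factor is a Lipschitz function of the fields. By Lemmas A2 and A1, the change is at most
$$Cn^{-1}\mathbb E\|\delta\|_1\le Cn^{-1/2}\,\mathbb E\|\delta\|_2\le Cn^{-1/2}.$$

An edge matrix changes by $\mathcal F^*\operatorname{diag}(\delta)\mathcal F$ with $\|\delta\|_1\le2$. Subdivide that edge, put $\delta$ on the new vertex, and root the graph there. No bridge is created, so the change is at most $C/n$. ∎

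To remove bridges we use the Gaussian covariance identity [15]. Let $w'$ be an independent copy of $w$, and put $w_\rho=\rho w+\sqrt{1-\rho^2}\,w'$. For smooth $F,G$ with polynomially bounded gradients,
$$\operatorname{Cov}(F(w),G(w))=\int_0^1\mathbb E\big\langle\nabla F(w),(\nabla G)(w_\rho)\big\rangle\,d\rho. \tag{A3}$$
Running a scheme on both $w$ and $w_\rho$ gives a smooth scheme of size at most $3\ell$, with bounds uniform in $\rho$.

By the chain rule, the Jacobian of a field with respect to one white noise is a sum of boundedly many matrix products. Their factors are matrices from (a2) and diagonal matrices of bounded factors. Each product is represented by a path, and identity edges may be inserted freely. The same holds for the Jacobian of a bounded factor.

The inner product in (A3) joins two such paths at their noise ends. This gives the following rule.

> **Joining rule.** Let $F$ and $G$ be products of vertex factors. Then $\operatorname{Cov}(F,G)$ is an integral over $\rho$ of boundedly many terms. In each term, one factor of $F$ and one factor of $G$ are differentiated, and their vertices are joined by a new path carrying only bounded factors. A differentiated linear factor disappears. A differentiated bounded factor remains a bounded factor.

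**Lemma A4.** *The symbol of every diagram is admissible.*

*Proof.* We use induction on the number of linear factors plus the number of bridges, for all smooth schemes at once. Lemma A3 is the base case. Adding a path between existing vertices of a connected graph never creates a bridge.

*Case 1: there is a linear factor.* For each labeling, let $F$ be this factor, coming from a field $u$. Let $G$ be the product of all other vertex factors, and write
$$\mathbb E[FG]=\mathbb EF\,\mathbb EG+\operatorname{Cov}(F,G). \tag{A4}$$
The first term gives $\mathbb Eu(0)$ times a diagram with one linear factor fewer. The number $\mathbb Eu(0)$, viewed as a function constant in $k$, is regular by Lemma A1. By the joining rule, the second term gives diagrams with fewer linear factors and no additional bridges. The induction hypothesis applies to all of them.

*Case 2: there is no linear factor, but there is a bridge $e$.* Let $K$ be its matrix, and let $D_1,D_2$ be its two sides. Apply (A4) with $F$ and $G$ the products of the vertex factors on the two sides.

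Each covariance term has a new path from $D_1$ to $D_2$. The edge $e$ then lies on a cycle, so the number of bridges decreases.

In the product term, the sum over labelings factorizes. If $a\in D_1$ and $b\in D_2$, use the ends of $e$ as the second marks of $D_1$ and $D_2$. The kernel is then a convolution, with symbol
$$\hat h_{D_1}(k)\,\hat K(\pm k)\,\hat h_{D_2}(k),$$
where the sign depends on the orientation of $e$.

If both marks lie in $D_1$, place both marks of $D_2$ at its end of $e$. By stationarity, the expected sum over $D_2$ does not depend on the label of that end. It equals the constant $\hat h_{D_2}$. The symbol of the product term is then
$$\hat h_{D_1}(k)\,\hat K(0)\,\hat h_{D_2}(k).$$
Here $\hat K(0)\in\{0,1\}$ does not depend on $m$, because $m(0)=1$.

Both $D_1$ and $D_2$ have fewer bridges than $D$. All terms are therefore admissible. ∎

**Lemma A5.** *For $Q$ as in (2), there is an admissible $\Psi$ such that*
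$$\frac{\partial Q}{\partial m(k)}=\frac1n\Psi(m,k)\qquad\text{for all }k\ne0 .$$

*Proof.* By the chain rule, the derivative is a sum of boundedly many terms $n^{-1}\mathbb E\langle u',W\dot Ku\rangle$. Here $u,u'$ are fields, $W$ is the matrix product of a path, and $\dot K$ is the derivative of $A$ or $B$. The kernel of $\dot K$ is $n^{-1}\operatorname{Re}\chi_k$ or $n^{-1}\operatorname{Im}\chi_k$.

Since $k\ne0$, the matrix $\dot K$ annihilates constants. We may therefore center $u$. The term becomes $\sum_j\dot K(j)h(j)$, where
$$h(j)=\operatorname{Cov}\big((W^\top u')(j),\,u(0)\big).$$
The joining rule connects the path of $W$ to the vertex carrying $u(0)$. Thus $h$ is an integral of boundedly many kernels of connected diagrams, and $\hat h$ is admissible by Lemma A4. The term equals
$$\frac{\hat h(-k)+\hat h(k)}{2n}\qquad\text{or}\qquad\frac{\hat h(-k)-\hat h(k)}{2in}. \qquad ∎$$

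The depth and branching of these recursions are bounded in terms of $\ell$ alone. Only boundedly many derivatives of the $f_t$ occur, in products of bounded length. All constants attached to $\Psi$ are therefore at most $C(\ell,L)\Lambda^q$ for some $q=q(\ell)$.

**Proof of Theorem 1.**

*Step 1: the effect of one pair of frequencies.* Let $O=\{k,-k\}$ with $k\ne0$; this set may be a singleton. For a soft mask $m$, let $m[O,b]$ equal $b$ on $O$ and $m$ elsewhere. With the coefficients of $\Psi$ from (A2), put
$$\Phi_1=\sum_s\frac{\Phi_{s0}}{s+1},\qquad \Phi_2=\sum_{s\ge0,\ s'\ge1}\frac{\Phi_{ss'}}{s+s'+1}.$$
These functions are regular and do not depend on $S$.

Integrate Lemma A5 along $m[O,z1_S]$ for $0\le z\le1$. All these soft masks are adjacent to $m$. By (R2), we may evaluate the coefficients at $m$, with an error $O(n^{-1/2})$. This gives
$$Q(m[O,1_S])-Q(m[O,0])=\frac1n\sum_{k\in O}\big[1_S(k)\Phi_1(m,k)+1_{S^\circ}(k)\Phi_2(m,k)\big]+O(n^{-3/2}). \tag{A5}$$
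The same formula holds for $S'$.

*Step 2: random exchange.* Independently on each pair $O$, let $m_\lambda$ equal $1_{S'}$ with probability $\lambda$ and $1_S$ otherwise. Differentiating the product measure gives
$$\frac{d}{d\lambda}\mathbb EQ(m_\lambda)=\sum_O\mathbb E\big[Q(m_\lambda[O,1_{S'}])-Q(m_\lambda[O,1_S])\big].$$
Only pairs that meet $S\triangle S'$ contribute. By (A5), the derivative equals
$$\mathbb E\,\frac1n\sum_{k\in\Gamma}\Big[(1_{S'}-1_S)(k)\,\Phi_1(m_\lambda,k)+(1_{S'^\circ}-1_{S^\circ})(k)\,\Phi_2(m_\lambda,k)\Big]+O\big(|S\triangle S'|\,n^{-3/2}\big).$$

For any $b$ and $h$, we have $n^{-1}\sum_kb(k)\hat h(k)=\sum_jh(j)\psi_b(-j)$. By (R1), the main term is therefore at most $Cd$ in absolute value.

Parseval's identity gives $|S\triangle S'|=n\|\psi_S-\psi_{S'}\|_2^2\le n^2d^2$. Also $|S\triangle S'|\le n$. The geometric mean of these two bounds is $n^{3/2}d$, so the error term is at most $Cd$ as well. Integration over $\lambda\in[0,1]$ proves part 1.

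*Step 3: Lipschitz nonlinearities.* Since $Q$ is bounded, we may assume $0<d\le1$. Convolve each $f_t$ with a Gaussian of width $\sigma\le1$. This preserves the Lipschitz constant and changes $f_t$ by at most $C\sigma$ uniformly. The derivatives of orders $1,\dots,q$ are then bounded by $C\sigma^{-q}$.

By induction, each field changes by at most $C\sigma\sqrt n$ in norm. Hence $Q$ changes by at most $C\sigma$ on every mask. Part 1 gives
$$|Q(S)-Q(S')|\le C\big(\sigma+\sigma^{-q^2}d\big).$$
Take $\gamma=1/(q^2+1)$ and $\sigma=d^\gamma$. ∎

## Appendix B. Analysis of Incoherent Masks

**Proof of Theorem 3.**

*Step 1: reduction to a smooth scheme.* It suffices to approximate $x^\star$ and $\hat x$ in the norm $(n^{-1}\mathbb E\|\cdot\|^2)^{1/2}$, uniformly over all masks and all large $N$.

In case 2, replace $\varrho$ by its Moreau envelope with parameter $\sigma$. The objective changes by at most $Cn\sigma$ uniformly. By strong convexity, the minimizer moves by at most $C\sqrt{n\sigma/\mu}$. It has norm at most $C(\|x_0\|+\sqrt n)$.

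Gradient descent on the new objective converges geometrically, at a rate independent of $N$ and $S$. A fixed number of steps therefore reduces case 2 to case 1.

Next, $X(0)$ is an $L^2$ limit of Lipschitz functions of finitely many noise variables. Periodizing such an approximation changes only $O(N)$ pixels. The network is Lipschitz in $x^\star$, uniformly in $N$ and $S$. Finally, mollify as in Step 3 above.

We may thus assume a smooth scheme with fixed shift offsets. Two sequences with the same profile satisfy $d\to0$, so their risks differ by $o(1)$ by Theorem 1. It remains to prove convergence.

*Step 2: comparison with a model of finite range.* Fix $\epsilon>0$. Divide $\Omega$ into a square grid with an even number of cells per side. Up to boundaries, reflection pairs each cell $J$ with a different cell $-J$. Choose the grid so that the cell averages $\bar p,\bar p^\circ$ are within $\epsilon$ of $p,p^\circ$ in $L^1$.

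By (3) at each fixed $j$, the measure $n^{-1}\sum_{k\in S_N}\delta_{k/N}$ converges weakly to $p\,d\xi$. The same holds for $S_N^\circ$ and $p^\circ$. Hence the law of $(1_{S_N}(k),1_{S_N}(-k))$, for $k/N$ uniform among the frequencies in $J$, converges. Using this limit law on each pair of cells gives a random union of cells $U$ with
$$\mathbb P(J\subset U)=\bar p(J),\qquad \mathbb P(J\cup-J\subset U)=\bar p^\circ(J).$$

Let $H=\mathbb Z_2^b$, and draw independent copies $U_h$ for $h\in H$. Run the scheme on $\Gamma\times H$, with shifts acting on $\Gamma$ only. The mask $S_N\times H$ has PSF $\psi_{S_N}\otimes\delta_0$. It produces independent copies of the original model, so its risk is $\mathcal E(S_N)$.

We compare it with
$$\tilde S_N=\{(k,h):k/N\in U_h\}\cup\{0\}.$$
For large $b$, Hoeffding's inequality and a union bound give a draw with
$$\Big|2^{-b}\sum_h(-1)^{h\cdot z}\,1_{J\subset U_h}-\bar p(J)\,\delta_{z0}\Big|\le\epsilon\qquad\text{for all cells $J$ and all }z\in H,$$
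and with the analogous bound for $\bar p^\circ$. Fix this draw. Since $-(k,h)=(-k,h)$, summing over the cells gives
$$\limsup_N\, d(S_N\times H,\tilde S_N)\le4\epsilon .$$

Now choose trigonometric polynomials $m_h:\Omega\to[0,1]$ with $m_h(0)=1$ and $\|m_h-1_{U_h}\|_{L^1}\le\epsilon$. For example, take a Fejér mean $F_h$ of $1_{U_h}$ of high order and, for large $R$, put
$$m_h=1-(1-F_h)\big(1-(\cos\pi\xi_1\cos\pi\xi_2)^{2R}\big).$$
Lemma A5 bounds each partial derivative of the risk by $C/(n2^b)$. Replacing $\tilde S_N$ by the soft mask $m_h(k/N)$ therefore changes the risk by at most $C\epsilon+o(1)$.

For this soft mask, $A$ and $B$ have kernels of finite range that do not depend on $N$. Its risk is thus constant for large $N$. Together with Theorem 1, this yields
$$\limsup_N\mathcal E(S_N)-\liminf_N\mathcal E(S_N)\le C\epsilon ,$$
where $C$ does not depend on $\epsilon$ or $b$. Let $\epsilon\to0$. ∎

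**Proof of Proposition 1.**

*Random masks.* Group opposite points, or opposite lines, into pairs. Each value of $\psi_S$ or $\psi_{S^\circ}$ is then a sum of independent terms. For points there are $O(N^2)$ terms of size $O(N^{-2})$. For lines there are $O(N)$ terms of size $O(N^{-1})$.

The means agree with the stated profiles, apart from boundedly many terms that come from self-conjugate points or lines. Hoeffding's inequality, a union bound over $j$, and the Borel–Cantelli lemma give parts 1–3 with the stated rates.

*Radial masks.* These masks are symmetric, so $S^\circ=S$. Let $\vartheta(k)$ be the polar angle of $k$, let $\vartheta_0$ be the angle of one spoke, and put $t_k=M(\vartheta(k)-\vartheta_0)/\pi$. For $0<|k|<N/2$,
$$k\in S\iff\operatorname{dist}(t_k,\mathbb Z)\le\frac M\pi\arcsin\frac1{2|k|}.$$
At $k=N\xi$, the threshold tends to $\beta/(2\pi|\xi|)$, uniformly away from the origin.

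Fix $\epsilon>0$. Cover all but area $\epsilon$ of the disc $|\xi|<1/2$ by finitely many disjoint closed squares $J$ that lie in the disc and avoid the axes. Choose them so that the limiting threshold varies by at most $\epsilon$ on each.

For each $J$ there are real trigonometric polynomials $V^-\le V^+$ such that, for large $N$,
$$V^-(t_k)\le1_S(k)\le V^+(t_k)\qquad\text{on }NJ .$$
Their means can be taken within $O(\epsilon)$ of $p_\beta$ throughout $J$.

We use van der Corput's test [18, Theorem 2.2]. It states that if $|\varphi''|\asymp\lambda$ on an interval of length at most $N$, then the sum of $e^{2\pi i\varphi}$ over its integers is $O(N\lambda^{1/2}+\lambda^{-1/2})$.

Fix an integer $s\ne0$. The phase $st_k+k\cdot j/N$ has second derivative $2sMk_1k_2/(\pi|k|^4)$ in $k_1$, and its modulus is of order $1/N$ on $NJ$. Summing the test over the rows gives
$$\sum_{k\in NJ}e^{2\pi ist_k}\chi_k(j)=O(N^{3/2}),\qquad\text{uniformly in }j .$$

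Replacing $1_S(k)$ by $V^-(t_k)$ in $\sum_{k\in NJ}1_S(k)\chi_k(j)$ costs at most
$$\sum_{k\in NJ}(V^+-V^-)(t_k)=O(\epsilon)\,n|J|+o(n).$$
Replacing $V^-$ by its mean then costs $o(n)$, and replacing that mean by $p_\beta(k/N)$ costs $O(\epsilon)\,n|J|+o(n)$. Summing over $J$ gives
$$\|\psi_S-\psi_{p_\beta(\cdot/N)}\|_\infty\le O(\epsilon)+o(1).$$
Since $\epsilon$ is arbitrary, part 4 follows. ∎
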